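\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\title{\normalsize THE DISTRIBUTION OF POSITIVELY WEIGHTED POWER SUMS AND OF THE ENTROPY OF DIRICHLET RANDOM VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A univariate integral is derived for the distribution function of every power divergence of a Dirichlet vector from a fixed positive probability vector. All positive Dirichlet parameters and all real exponents are admitted. This covers the entropy and the sums $\sum w_jY_j^p$ with $w_j>0$, $p\ne0,1$. For $p=2$ and equal weights the integral reduces to a formula of Royen, which is thereby proved for every parameter sum $\alpha>0$, as he conjectured. For positively weighted square sums the algebraically decreasing integrand is replaced by one with Gaussian decay. For every exponent, finite sums with a geometrically decreasing error are obtained. Both rates hold for fixed parameters and a fixed argument outside an explicit finite set. The inversion formula also applies to the normalized eigenvalues of real and complex Wishart matrices with a scalar covariance matrix.
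\end{abstract}

\section{Introduction and Notation}

Let $(Y_1,\ldots,Y_n)$, $n\ge2$, have a Dirichlet distribution with positive parameters $\alpha_1,\ldots,\alpha_n$, and put $\alpha=\sum\alpha_j$. The square sum
\[
U_n^2=\sum_{j=1}^nY_j^2
\]
is Greenwood's statistic if all $\alpha_j=1$, since the $Y_j$ are then distributed as uniform spacings. Other tests of fit use other powers of the spacings, weights, or the entropy $-\sum Y_j\log Y_j$. The same functions, with unequal $\alpha_j$, occur in Bayesian inference on a multinomial distribution.

Early work on these distributions is due to Moran (1947), Gardner (1952) and Darling (1953). Darling expressed the characteristic function of a sum of functions of the spacings by a contour integral over a product of one-dimensional transforms. A second integration is then needed for the cumulative distribution function (cdf). Moments of the entropy were found by Wolpert and Wolf (1995). Erdmann-Pham et al.\ (2020) computed the moments of weighted power sums for $\alpha_j=1$ and recovered the cdf from $N$ moments with an error $O(N^{-1})$. For a different quadratic functional, the variance of a Dirichlet process, see Dolera and Favaro (2026).

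The closest earlier result is Theorem 2 of Royen (2010). With the parabolic cylinder functions $D_{-a}$ and $\phi_a(z)=e^{z^2/4}D_{-a}(z)$, it states for $\alpha>1$ that
\begin{align}
P\{U_n^2\le x\}={}&\sqrt2\,\pi^{-3/2}\,\Gamma(\alpha)\,x^{(\alpha-1)/2}\nonumber\\
&\cdot\int_0^\infty\Re\Big(\sqrt i\,e^{is^2/(2x)}\phi_\alpha\big(\sqrt{-i}\,sx^{-1/2}\big)\prod_{j=1}^n\phi_{\alpha_j}(i\sqrt i\,s)\Big)ds.\label{royen}
\end{align}
Royen conjectured that this holds for all $\alpha>0$. His proof rests on a Laplace transform pair for $D_{-\alpha}$, which is tied to the exponent 2.

Theorem 1 in section 4, the main result, gives a univariate integral for every real exponent, all positive weights and all $\alpha>0$. The entropy is included. The transform pair is replaced by a discontinuous factor, which is evaluated in section 3 by a single residue, simultaneously for all exponents. In section 5 the conjecture is deduced, and (\ref{royen}) is transformed into an integral whose integrand has Gaussian decay for all but finitely many $x$. Section 6 provides geometrically convergent sums for every exponent, again with at most finitely many exceptional $x$. Wishart matrices are treated in section 7. The rates concern fixed parameters; the loss of leading digits for large $n$, noted by Royen, is not studied here.

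Now let $p\in\mathbb R$ be fixed, and define with principal values
\begin{equation}
g(t)=\frac{t^p-1-p(t-1)}{p(p-1)}.\label{g}
\end{equation}
For $p=0$ and $p=1$ all definitions are understood as limits, so that $g(t)=t-1-\log t$ and $g(t)=t\log t-t+1$ respectively. On $(0,\infty)$ the function $g$ is strictly convex, with $g(1)=g'(1)=0$ and $g''(1)=1$. For positive $v_j$ with $\sum v_j=1$ we consider the power divergence (Cressie and Read (1984))
\begin{equation}
T=\sum_{j=1}^nv_j\,g(Y_j/v_j).\label{T}
\end{equation}
For $p\ne0,1$ we have $1+p(p-1)T=\sum v_j^{1-p}Y_j^p$. Thus every sum $\sum w_jY_j^p$ with $w_j>0$ is an affine function of such a $T$, with $v_j$ proportional to $w_j^{1/(1-p)}$. For $p=1$ we have $T=\sum Y_j\log(Y_j/v_j)$.

A number $x\ge0$ is called admissible if $1+p(p-1)x>0$. All values of $T$ are admissible. For admissible $x$ we write
\begin{equation}
\rho_x=\big(1+p(p-1)x\big)^{1/(1-p)},\qquad m_x=(1-\rho_x)/p.\label{rho}
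\end{equation}
In particular, $\rho_x=e^{-x}$ if $p=1$ and $m_x=x$ if $p=0$. Further, $v_S=\sum_{j\in S}v_j$ for $S\subset\{1,\ldots,n\}$, and $\sqrt{\pm i}=e^{\pm i\pi/4}$. The abbreviation Lt stands for Laplace transform, and DLMF refers to the numbered formulas in Olver et al.\ (2010).

\section{Some Laplace integrals}

Let $C$ be the curve
\begin{equation}
t(\theta)=\Big(\frac{p\sin\theta}{\sin p\theta}\Big)^{1/(p-1)}e^{i\theta},\qquad|\theta|<\theta_p=\frac{\pi}{\max(1,|p|)},\label{C}
\end{equation}
oriented by increasing $\theta$. Here $t(0)=1$, and $|t(\theta)|$ equals $\theta/\sin\theta$ for $p=0$ and $\exp(1-\theta\cot\theta)$ for $p=1$. This path of steepest descent is familiar from the integral representation of stable densities, see Zolotarev (1986). For $a>0$ and $\Re\lambda>0$ we define
\begin{equation}
\Psi_a(\lambda)=\frac1{\Gamma(a)}\int_0^\infty r^{a-1}e^{-\lambda g(r)}dr,\qquad
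\Omega_a(\lambda)=\frac{\Gamma(a)}{2\pi i}\int_Ct^{-a}e^{\lambda g(t)}dt.\label{PsiOm}
\end{equation}
Let $I=(-\sqrt{2/p},\infty)$ if $p>0$ and $I=\mathbb R$ otherwise. Let $J=(-2,2)$ if $p=-1$ and $J=\mathbb R$ otherwise.

\begin{lemma}
The integrals \emph{(\ref{PsiOm})} converge absolutely. There are real analytic parametrizations $\kappa:I\to(0,\infty)$ and $\tau:J\to C$, both bijective and preserving the orientation, with
\begin{gather*}
g(\kappa(\sigma))=\sigma^2/2,\qquad g(\tau(\eta))=-\eta^2/2,\\
\kappa(0)=\tau(0)=1,\qquad\kappa'(0)=1,\qquad\tau'(0)=i.
\end{gather*}
\end{lemma}

\begin{proof}
The function $g$ grows at least linearly as $r\to\infty$, and $g(0+)$ equals $1/p$ for $p>0$ and $\infty$ otherwise. Hence $\Psi_a$ converges absolutely, and $\kappa$ is the inverse of $r\mapsto\operatorname{sgn}(r-1)\sqrt{2g(r)}$.

By (\ref{C}), $g$ is real on $C$. The derivative $g'(t)=(t^{p-1}-1)/(p-1)$ does not vanish on $C\setminus\{1\}$: for $p\ne1$ we have $0<|(p-1)\theta|<2\pi$ there, and for $p=1$ we have $g'(t)=\log t$. Also $t'(\theta)\ne0$, $t'(0)=i$, and $g(t(\theta))\sim-\theta^2/2$ as $\theta\to0$. Therefore $\eta=\operatorname{sgn}(\theta)\sqrt{-2g(t(\theta))}$ is an analytic function of $\theta$ with a positive derivative. Put $\tau(\eta)=t(\theta)$.

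For $p=-1$ the curve lies on the unit circle and $\eta=2\sin(\theta/2)$, so the remaining assertions are clear. At the ends of $C$ we have $|t|\to\infty$ if $p>-1$ and $t\to0$ if $p<-1$. In both cases $|g|\to\infty$, which gives $J=\mathbb R$. Moreover, near the ends $|g'|$ is bounded away from zero and $|t|^{-a}$ is bounded by a power of $|g|$. Since $|dt|=|dg|/|g'|$ and $g\to-\infty$, the integral $\Omega_a$ converges absolutely.
\end{proof}

For admissible $x$ let $h_x(t)=g(t)+xt^p$. From (\ref{g}), (\ref{T}) and (\ref{rho}) we obtain the identities
\begin{gather}
\textstyle\sum_jv_j\,g(rY_j/v_j)=h_T(r),\qquad r>0,\label{id1}\\
h_x(t)=m_x+\rho_x\,g(t/\rho_x),\label{id2}\\
t\,h_x'(t)=p\,h_x(t)+t-1.\label{id3}
\end{gather}
By (\ref{id2}), $m_x=h_x(\rho_x)$ is the minimum of $h_x$ on $(0,\infty)$. Hence
\begin{equation}
0\le m_y\le h_y(\rho_x)<m_x\qquad\text{for }0\le y<x.\label{mono}
\end{equation}

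For any $\alpha>0$ and any random variable $T$ with admissible values we set
\begin{equation}
M(\lambda)=\frac1{\Gamma(\alpha)}\,E\int_0^\infty r^{\alpha-1}e^{-\lambda h_T(r)}dr,\qquad\Re\lambda>0.\label{M}
\end{equation}
In the Dirichlet case, (\ref{id1}) and the substitution $u_j=ry_j$ give
\begin{equation}
M(\lambda)=\int_{(0,\infty)^n}\prod_{j=1}^n\frac{u_j^{\alpha_j-1}}{\Gamma(\alpha_j)}e^{-\lambda v_jg(u_j/v_j)}du_j=\prod_{j=1}^nv_j^{\alpha_j}\Psi_{\alpha_j}(v_j\lambda).\label{prod}
\end{equation}
It remains to invert the transform (\ref{M}) by one integration.

\section{A discontinuous factor}

\begin{lemma}
Let $\alpha>0$, and let $x>0$ be admissible. For every admissible $y$ there is a real function $f_y(w)$, measurable in $(y,w)$ and vanishing for $w<m_y-m_x$, such that for $\Re\lambda>0$
\begin{equation}
\int_{-\infty}^\infty e^{-\lambda w}f_y(w)\,dw=\int_0^\infty r^{\alpha-1}e^{-\lambda h_y(r)}dr\cdot\frac1{2\pi i}\int_{\rho_xC}t^{-\alpha}e^{\lambda h_x(t)}dt.\label{fy}
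\end{equation}
These functions have the following properties.
\begin{itemize}
\item[(a)] $\sup_y\int e^{-cw}|f_y(w)|\,dw<\infty$ for every $c>0$.
\item[(b)] On some interval $[-\delta,\delta]$ they are bounded and of bounded variation, uniformly in $y$.
\item[(c)] $f_y(0-)=\mathbf 1\{y<x\}$ and $f_y(0+)=\mathbf 1\{y\le x\}$.
\end{itemize}
\end{lemma}

\begin{proof}
On the right side of (\ref{fy}) substitute
\[
r=r(\sigma)=\rho_y\,\kappa(\sigma/\sqrt{\rho_y}),\qquad t=t(\eta)=\rho_x\,\tau(\eta/\sqrt{\rho_x}).
\]
By (\ref{id2}),
\begin{equation}
h_y(r)=m_y+\sigma^2/2,\qquad h_x(t)=m_x-\eta^2/2.\label{morse}
\end{equation}
Put $(\sigma,\eta)=\ell(\cos\theta,\sin\theta)$ and $w=h_y(r)-h_x(t)=m_y-m_x+\ell^2/2$. Then $d\sigma\,d\eta=dw\,d\theta$, and (\ref{fy}) holds with
\begin{equation}
f_y(w)=\frac1{2\pi i}\int_0^{2\pi}r^{\alpha-1}t^{-\alpha}r'(\sigma)\,t'(\eta)\,d\theta,\qquad w\ge m_y-m_x.\label{circle}
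\end{equation}
The integrand is set to zero where $r$ or $t$ is undefined, and $f_y$ is set to zero on the null set where the integral is not absolutely convergent. The symmetry of $C$ shows that $f_y$ is real. Property (a) follows from Lemma 1 and $h_y\ge g$ on $(0,\infty)$.

For (b) choose $0<\delta\le1$ with $|p|\delta\le\rho_x/2$, and let $|w|\le\delta$. Only the $y$ with $m_y\le m_x+\delta$ have to be considered. For these, $\rho_y=1-pm_y$ lies between the positive numbers $1$ and $\rho_x-p\delta$, and $\ell^2\le2(m_x+\delta)$. If $p>0$, then $\rho_y\le1$ and
\[
\frac{\ell^2}{\rho_y}=\frac2p\cdot\frac{pw+\rho_y-\rho_x}{\rho_y}\le\frac2p\Big(1-\frac{\rho_x}2\Big).
\]
If $p=-1$, then $\rho_y\ge1$ and $\ell^2/\rho_x=2(w+\rho_x-\rho_y)/\rho_x\le2$. Thus, for every $p$, the arguments of $\kappa$ and $\tau$ stay in fixed compact subintervals of $I$ and $J$. Consequently (\ref{circle}) and its derivative with respect to $\ell$ are bounded uniformly in $y$. Since $\ell$ is bounded and monotone in $w$, (b) follows. We also see that the only discontinuity of $f_y$ in $[-\delta,\delta]$ is at $w=m_y-m_x$.

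Property (c) is evident for $y>x$. For $y=x$ we have $f_x(0-)=0$, and (\ref{circle}) with $\ell=0$ gives $f_x(0+)=1$. For $y<x$ we have to show that $f_y(0)=1$. Let $w=0$, and consider the closed curve
\[
\zeta(\theta)=\log r-\log t,\qquad0\le\theta\le2\pi.
\]
Differentiation of (\ref{morse}) gives $\sigma=h_y'(r)r'$ and $\eta=-h_x'(t)t'$. Since $h_y(r)=h_x(t)$, it follows from (\ref{id3}) that
\[
\frac{d\zeta}{d\theta}=-\eta\frac{r'}r-\sigma\frac{t'}t=\frac{r't'}{rt}\big(t\,h_x'(t)-r\,h_y'(r)\big)=\frac{r't'}{rt}(t-r)=\frac{r't'}r(1-e^\zeta).
\]
We have $-\pi<\Im\zeta<0$ for $0<\theta<\pi$ and $0<\Im\zeta<\pi$ for $\pi<\theta<2\pi$. At $\theta=0$ and $\theta=\pi$ we have $t=\rho_x$. Moreover, $h_y(r(\pm\ell))=m_x$ and (\ref{mono}) imply $r(-\ell)<\rho_x<r(\ell)$, so that $\zeta(0)>0>\zeta(\pi)$. Hence the curve lies in the strip $|\Im\zeta|<\pi$, avoids the origin and winds once around it clockwise. Therefore
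\[
f_y(0)=\frac1{2\pi i}\int_0^{2\pi}e^{\alpha\zeta}\,\frac{r't'}r\,d\theta=\frac1{2\pi i}\oint\frac{e^{\alpha\zeta}}{1-e^\zeta}\,d\zeta=1.\qedhere
\]
\end{proof}

\begin{lemma}
Let $\alpha>0$, let $T$ be any random variable with admissible values, and let $M$ be defined by \emph{(\ref{M})}. For admissible $x>0$ put
\begin{equation}
L_x(\lambda)=\rho_x^{1-\alpha}e^{m_x\lambda}\,\Omega_\alpha(\rho_x\lambda)\,M(\lambda).\label{L}
\end{equation}
Then for every $c>0$
\begin{equation}
P\{T<x\}+\tfrac12P\{T=x\}=\lim_{R\to\infty}\frac1\pi\int_0^R\Re L_x(c+is)\,ds.\label{inv}
\end{equation}
\end{lemma}

\begin{proof}
Let $f(w)=Ef_T(w)$. By (\ref{id2}), (\ref{fy}), property (a) and Fubini's theorem,
\begin{equation}
L_x(\lambda)=\int_{-m_x}^\infty e^{-\lambda w}f(w)\,dw,\qquad\Re\lambda>0,\label{Lf}
\end{equation}
with absolute convergence. By (b), $f$ has bounded variation near $0$. By (b), (c) and dominated convergence, $f(0-)=P\{T<x\}$ and $f(0+)=P\{T\le x\}$.

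If an integrable function has bounded variation near a point, its symmetric Fourier inversion integral converges there to the mean of the one-sided limits (Jordan's criterion, see Titchmarsh (1948), chapter I). Apply this to $e^{-cw}f(w)$ at $w=0$, and use $L_x(\bar\lambda)=\overline{L_x(\lambda)}$.
\end{proof}

\section{An integral representation of the distribution function of $T$}

\begin{thm}
Let $(Y_1,\ldots,Y_n)$, $n\ge2$, have a Dirichlet distribution with any positive parameters $\alpha_j$, $\alpha=\sum\alpha_j$. Let $T$ be given by \emph{(\ref{T})}, with any real $p$ and any positive $v_j$, $\sum v_j=1$. Then for all admissible $x>0$ and all $c>0$
\begin{equation}
P\{T\le x\}=\frac{\rho_x^{1-\alpha}}{\pi}\int_0^\infty\Re\Big(e^{m_x\lambda}\,\Omega_\alpha(\rho_x\lambda)\prod_{j=1}^nv_j^{\alpha_j}\Psi_{\alpha_j}(v_j\lambda)\Big)ds,\label{main}
\end{equation}
where $\lambda=c+is$, and the integral converges at least as an improper integral.
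\end{thm}

\noindent Remarks: As in (\ref{royen}), the integrand consists of fixed special functions of one variable, which depend on $x$ and on the weights only through their arguments. For $p>1$ they are of Wright's type. With $b=\lambda/(p(p-1))$ and $\xi=pb^{1-1/p}$, termwise integration for $\lambda>0$, Hankel's formula for $1/\Gamma$ and analytic continuation give
\begin{gather*}
\Psi_a(\lambda)=\frac{e^{-\lambda/p}b^{-a/p}}{p\,\Gamma(a)}\sum_{k=0}^\infty\Gamma\Big(\frac{a+k}p\Big)\frac{\xi^k}{k!},\\
\Omega_a(\lambda)=\frac{\Gamma(a)e^{\lambda/p}b^{(a-1)/p}}p\sum_{k=0}^\infty\frac{(-\xi)^k}{k!\,\Gamma(1+(a-1-k)/p)}.
\end{gather*}
For $p=-1$ we obtain modified Bessel functions: $\Psi_a(\lambda)=2e^\lambda K_a(\lambda)/\Gamma(a)$, and $\Omega_a(\lambda)=\Gamma(a)e^{-\lambda}I_{a-1}(\lambda)$ if $a\in\mathbb N$. In this case Lemma 2 corresponds to a discontinuous integral of Weber and Schafheitlin. For $p=0$ we have
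\[
\Psi_a(\lambda)=e^\lambda\lambda^{-a-\lambda}\,\Gamma(a+\lambda)/\Gamma(a),\qquad\Omega_a(\lambda)=1/(\lambda\Psi_a(\lambda)),
\]
and (\ref{main}) is the classical Mellin inversion for $\prod Y_j^{v_j}$.

For the entropy take $p=1$, $v_j=1/n$ and $x=\log(n/u)$ with $1<u<n$. Replacing $\lambda$ by $n\lambda$, we find
\[
P\Big\{-\sum_{j=1}^nY_j\log Y_j\ge\log u\Big\}=\frac{u^{1-\alpha}}\pi\int_0^\infty\Re\Big(e^{(n-u)\lambda}\Omega_\alpha(u\lambda)\prod_{j=1}^n\Psi_{\alpha_j}(\lambda)\Big)ds.
\]

\begin{proof}
The statistic $T$ is a strictly convex function on the open simplex. Each of its level sets meets a line in at most two points and is therefore a null set. Thus $P\{T=x\}=0$, and (\ref{main}) follows from (\ref{prod}) and Lemma 3.
\end{proof}

\section{Integrals with Gaussian decay for weighted square sums}

The functions $\phi_a$, $a\in\mathbb R$, are entire and real on the real axis. For $a>0$, DLMF 12.5.1, 12.5.6 and 12.2.19 read
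\begin{gather}
\phi_a(z)=\frac1{\Gamma(a)}\int_0^\infty u^{a-1}e^{-u^2/2-zu}du=\frac1{i\sqrt{2\pi}}\int_{b-i\infty}^{b+i\infty}u^{-a}e^{(u-z)^2/2}du,\label{pc}\\
\phi_a(-z)=e^{i\pi a}\phi_a(z)+e^{z^2/2}\chi_a(z),\label{conn}
\end{gather}
where $b>0$ and $\chi_a(z)=\sqrt{2\pi}\,e^{i\pi(a-1)/2}\phi_{1-a}(-iz)/\Gamma(a)$. For all real $a$, DLMF 12.9.1 gives
\begin{equation}
\phi_a(z)=z^{-a}\big(1+O(z^{-2})\big),\qquad z\to\infty,\quad|\arg z|\le\pi/2.\label{asy}
\end{equation}

In this section the positive numbers $v_j$ need not sum to 1. For $x>0$ and $S\subset\{1,\ldots,n\}$ let
\begin{gather*}
B=\sqrt2\,\pi^{-3/2}\,\Gamma(\alpha)\,x^{(\alpha-1)/2}\prod_{j=1}^nv_j^{\alpha_j/2},\qquad d=\min_S|v_S-1/x|,\\
H(z)=e^{-z^2/(2x)}\phi_\alpha(z/\sqrt x)\prod_{j=1}^n\phi_{\alpha_j}(-\sqrt{v_j}\,z),\\
H_S(z)=e^{(v_S-1/x)z^2/2}\phi_\alpha(z/\sqrt x)\prod_{j\in S}\chi_{\alpha_j}(\sqrt{v_j}\,z)\prod_{j\notin S}e^{i\pi\alpha_j}\phi_{\alpha_j}(\sqrt{v_j}\,z).
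\end{gather*}

\begin{thm}
Let $Q=\sum_{j=1}^nY_j^2/v_j$, $n\ge2$, with any positive Dirichlet parameters $\alpha_j$ and any positive $v_j$. Then for all $x>0$
\begin{equation}
P\{Q\le x\}=B\int_0^\infty\Re\big(\sqrt i\,H(\sqrt{-i}\,s)\big)ds.\label{ray}
\end{equation}
In particular, \emph{(\ref{royen})} holds for all $\alpha>0$. The integral converges absolutely for $\alpha>1/2$ and only conditionally for $\alpha\le1/2$. Moreover,
\begin{equation}
P\{Q\le x\}=B\int_0^\infty\Big(\sum_{v_S<1/x}\Im H_S(s)+\sum_{v_S\ge1/x}\Re H_S(is)\Big)ds.\label{gauss}
\end{equation}
This integral converges absolutely for all $\alpha>0$ and all $x>0$. If $1/x$ is not one of the numbers $v_S$, then $d>0$ and the integrand is $O(e^{-ds^2/2})$.
\end{thm}

\noindent Remarks: The absolute convergence of (\ref{royen}) for $\alpha>1/2$ was already observed by Royen (2010). In general (\ref{gauss}) has $2^n$ terms, but for equal weights they can be collected according to $k=|S|$. For Greenwood's statistic we have $\alpha_j=v_j=1$ and $\chi_1=\sqrt{2\pi}$. Then $H_S(s)$ is real, the first sum vanishes, and
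\begin{align}
P\{U_n^2\le x\}={}&\sqrt2\,\pi^{-3/2}(n-1)!\,x^{(n-1)/2}\sum_{1/x\le k\le n}(-1)^{n-k}\binom nk(2\pi)^{k/2}\nonumber\\
&\cdot\int_0^\infty e^{-(k-1/x)s^2/2}\,\Re\big(\phi_n(is/\sqrt x)\,\phi_1(is)^{n-k}\big)ds.\label{green}
\end{align}
By (\ref{pc}), $|\phi_a(is)|\le\phi_a(0)=2^{a/2-1}\Gamma(a/2)/\Gamma(a)$. Hence, for $x\le1$ and $d>0$, truncation of (\ref{green}) at $s=R$ causes an error of at most
\[
\Gamma(n/2)\,(9\pi)^{n/2}\,(dR)^{-1}e^{-dR^2/2}.
\]
As a check, for $1/n<x<1/(n-1)$ only the term $k=n$ remains. By (\ref{pc}) it equals $\sqrt{2x-1}$ for $n=2$ and $2\pi(3x-1)/\sqrt{27}$ for $n=3$, in agreement with elementary geometry.

\begin{proof}
From (\ref{conn}) we get $H=\sum_SH_S$. By (\ref{asy}), uniformly for $0\le\arg z\le\pi/2$,
\begin{equation}
H_S(z)=c_S\,z^{-e_S}e^{(v_S-1/x)z^2/2}\big(1+O(z^{-2})\big),\qquad e_S=|S|+2\sum_{j\notin S}\alpha_j,\label{HS}
\end{equation}
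with constants $c_S\ne0$. Here $e_\emptyset=2\alpha$, and $e_S>1$ for $S\ne\emptyset$ because $n\ge2$.

Since $H(\bar z)=\overline{H(z)}$, the integrand in (\ref{ray}) equals $\Im(\sqrt i\,H(\sqrt i\,s))$. For $s\ge1$ it differs by an integrable function from a nonzero multiple of $s^{-2\alpha}\cos(s^2/(2x)+\mathrm{const})$. This proves the assertions on the convergence of (\ref{ray}).

Now turn the path of $\int_0^{\sqrt i\,\infty}H_S(z)\,dz$ to the positive real axis if $v_S<1/x$, and to the positive imaginary axis otherwise. On the connecting arc $z=Re^{i\theta}$ the exponential factor in (\ref{HS}) has the modulus $\exp(-|v_S-1/x|R^2|\cos2\theta|/2)$. So the arc contributes $O(R^{-1-e_S})$ if $v_S\ne1/x$. If $v_S=1/x$, then $e_S>1$ and the arc contributes $O(R^{1-e_S})$. Thus the right sides of (\ref{ray}) and (\ref{gauss}) coincide. The absolute convergence of (\ref{gauss}) and the bound for its integrand follow from (\ref{HS}).

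It remains to prove (\ref{ray}). Both sides are unchanged if $(v_j,x)$ is replaced by $(bv_j,x/b)$, $b>0$, so we may assume $\sum v_j=1$. If $x\le1$, all paths can be turned to the real axis, where $H$ is real, and both sides vanish.

Let $x>1$. For $p=2$ we have $Q=1+2T$ and $g(t)=(t-1)^2/2$, and $C$ is the line $\Re t=1$. From (\ref{pc}), first for $z>0$ and then by continuation for $|\arg z|<\pi/4$,
\[
\Psi_a(z^2)=z^{-a}e^{-z^2/2}\phi_a(-z),\qquad\Omega_a(z^2)=(2\pi)^{-1/2}\Gamma(a)\,z^{a-1}\phi_a(z).
\]
At the argument $(x-1)/2$ we have $\rho=1/x$ and $m=(1-1/x)/2$. Hence $2zL_{(x-1)/2}(z^2)=\pi BH(z)$, and Theorem 1 yields
\[
P\{Q\le x\}=B\lim_{R\to\infty}\Im\int_{\sqrt c}^{\sqrt{c+iR}}H(z)\,dz.
\]
The lower limit can be replaced by $0$, since $H$ is entire and real on the real axis. The upper limit can be replaced by $\sqrt{iR}$, since the path $z=\sqrt{u+iR}$, $0\le u\le c$, has length $O(R^{-1/2})$ and $H$ is bounded on it by (\ref{HS}). This gives (\ref{ray}).
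\end{proof}

\section{Some geometrically convergent sums}

We return to an arbitrary exponent and to $\sum v_j=1$. Let $L_x$ be given by (\ref{L}) and (\ref{prod}), and put
\[
F_{N,A}(x)=\frac1{2m_x}\sum_{k=-N}^N\omega_{N,k}\,L_x\Big(\frac{A+i\pi k}{m_x}\Big),\qquad\omega_{N,k}=2^{-N}\sum_{j=|k|}^N\binom Nj.
\]
By symmetry only $N+1$ values of $L_x$ are needed, and each is a product of $n+1$ special functions and an elementary factor.

\begin{thm}
Under the assumptions of Theorem 1, let $x>0$ be admissible. If $p>0$, assume also that $\rho_x$ is not one of the numbers $v_S$. Then there are constants $K$ and $0<q<1$, depending on $x$, $p$, the $\alpha_j$ and the $v_j$, such that
\begin{equation}
\big|F_{N,A}(x)-P\{T\le x\}\big|\le K\big(Ne^{-A}+e^Aq^N\big)\quad\text{for all }N\ge1,\ A\ge1.\label{euler}
\end{equation}
In particular, the error decreases geometrically in $N$ if $A=\varepsilon N$ with $0<\varepsilon<\log(1/q)$.
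\end{thm}

\noindent Remarks: The choice $A=N/\log N$ needs no knowledge of $q$ and gives the error $O(Ne^{-N/\log N})$. The trapezoidal rule with Euler summation is a known method of Laplace inversion, see Abate and Whitt (1995). For the geometric convergence of Euler means of Fourier series away from singularities see Boyd (2010). What has to be established here is the analyticity of the function $f$ in (\ref{Lf}) at the origin. For $p>1$ and equal weights the exceptional points correspond to $\sum Y_j^p=k^{1-p}$, the break points named by Erdmann-Pham et al.\ (2020) for uniform spacings.

\begin{proof}
We first verify a standard property of convolutions. Let $\psi_1,\psi_2$ be locally integrable, vanish on the negative axis, and be real analytic outside finite sets $E_1,E_2$. Then $\int\psi_1(u)\psi_2(w-u)\,du$ is analytic at every $w_0\notin E_1+E_2$.

Indeed, $E_1$ and $w_0-E_2$ are disjoint. For $w$ near $w_0$ the integral can therefore be split into integrals over finitely many fixed intervals $[b,b']$, each of which meets at most one of these sets and has its end-points in neither. If $[b,b']$ misses $w_0-E_2$, then $\psi_2$ is holomorphic near $w_0-[b,b']$, and the integral is holomorphic in $w$. Otherwise $\psi_1$ is holomorphic near $[b,b']$, and we write the integral as $\int_{w-b'}^{w-b}\psi_1(w-u)\psi_2(u)\,du$. The integral over $[w_0-b',w_0-b]$ is holomorphic in $w$. So are the two end pieces, since both factors are holomorphic there.

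Write $m=m_x$. By Lemma 1 and the substitutions $u=\sigma^2/2$, $u=\eta^2/2$, the factors $\Psi_{\alpha_j}(v_j\lambda)$ and $\Omega_\alpha(\rho_x\lambda)$ are Lts of functions of this kind. For $\Psi_{\alpha_j}(v_j\lambda)$ the exceptional set is $\{0,v_j/p\}$ if $p>0$ and $\{0\}$ otherwise. For $\Omega_\alpha(\rho_x\lambda)$ it is $\{0,2\rho_x\}$ if $p=-1$ and $\{0\}$ otherwise. By (\ref{Lf}) and the uniqueness of the Lt, $f(u-m)$ is almost everywhere a constant multiple of the convolution of these $n+1$ functions.

The point $u=m>0$ is not in the sum of the exceptional sets. For $p>0$ the equation $m=v_S/p$ would mean $\rho_x=1-v_S$, which is excluded, and for $p=-1$ we have $m=\rho_x-1\ne2\rho_x$. After a change on a null set, $f$ is therefore analytic at $0$, with $f(0)=P\{T\le x\}$. Choose $0<\delta<\pi$ such that $f(m\theta/\pi)$ extends holomorphically to a neighbourhood of the disc $|\theta|\le\delta$.

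Let $G(\theta)=e^{-A\theta/\pi}f(m\theta/\pi)$ and $\gamma(\theta)=(1+e^{i\theta})/2$. From (\ref{Lf}),
\begin{gather*}
F_{N,A}(x)=\frac1{2\pi}\int_{-\pi}^\infty G(\theta)\Lambda_N(\theta)\,d\theta,\\
\Lambda_N(\theta)=2^{-N}\sum_{j=0}^N\binom Nj\sum_{k=-j}^je^{ik\theta}=\frac{e^{i\theta}\gamma(\theta)^N}{e^{i\theta}-1}-\frac{\gamma(-\theta)^N}{e^{i\theta}-1}.
\end{gather*}
Since $|\Lambda_N|\le N+1$ on the real axis, the range $\theta>\pi$ contributes at most
\[
(N+1)\,e^{1-A}\int_\pi^\infty e^{-\theta/\pi}|f(m\theta/\pi)|\,d\theta=O(Ne^{-A}).
\]
Let $q$ be the maximum of $|\gamma|$ on the upper half of the circle $|\theta|=\delta$ and on the real intervals $\delta\le|\theta|\le\pi$. There $|e^{i\theta}|\le1$ and $e^{i\theta}\ne1$, so $q<1$. The two intervals contribute $O(e^Aq^N)$.

Finally, replace $[-\delta,\delta]$ by the lower half circle. On it the second term of $\Lambda_N$ contributes $O(e^Aq^N)$. For the first term move the path to the upper half circle, where its contribution is also $O(e^Aq^N)$. The pole at $0$ yields $G(0)=P\{T\le x\}$. All implied constants are independent of $N$ and $A$, which proves (\ref{euler}).
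\end{proof}

\section{The normalized eigenvalues of a Wishart matrix}

Lemma 3 does not require a Dirichlet distribution. Let $W$ be a real ($\beta=1$) or complex ($\beta=2$) central $n\times n$ Wishart matrix, $n\ge2$, with $\nu\ge n$ degrees of freedom and a scalar covariance matrix. Let the $Y_j$ now be the eigenvalues of $W/\operatorname{tr}W$, and define $T$ by (\ref{T}) with $v_j=1/n$.

For $p=2$ this is equivalent to the sphericity statistic $\operatorname{tr}W^2/(\operatorname{tr}W)^2$ of John (1972). In the complex case this ratio is the purity of a random quantum state, whose density was given explicitly by Giraud (2007) for $n\le3$ and for $n=\nu=4$. For recent work on this ensemble see Forrester and Nishigaki (2026). For $p=1$, $\log n-T$ is the von Neumann entropy.

Put $a=\beta(\nu-n+1)/2$. For a function $\psi$ on $(0,\infty)$, with indices $0\le j,k<n$ and with Pf denoting the Pfaffian, let
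\begin{gather*}
Z_2[\psi]=\det\Big(\int_0^\infty r^{a+j+k-1}\psi(r)\,dr\Big),\\
Z_1[\psi]=\operatorname{Pf}\Big(\int_0^\infty\!\!\int_0^\infty\operatorname{sgn}(u-r)\,r^{a+j-1}u^{a+k-1}\psi(r)\psi(u)\,dr\,du\Big).
\end{gather*}
For odd $n$ the second matrix is bordered skew-symmetrically by the column with the entries $\int_0^\infty r^{a+j-1}\psi(r)\,dr$.

\begin{thm}
In this setting let $\alpha=\beta n\nu/2$. Then for every real $p$, all admissible $x>0$ and all $c>0$
\[
P\{T\le x\}=\frac{\rho_x^{1-\alpha}}{\pi n^\alpha}\int_0^\infty\Re\Big(e^{m_x\lambda}\,\Omega_\alpha(\rho_x\lambda)\,\frac{Z_\beta[e^{-\lambda g(r)/n}]}{Z_\beta[e^{-r}]}\Big)ds,\quad\lambda=c+is,
\]
where the integral converges at least as an improper integral.
\end{thm}

\noindent Remark: For $\beta=2$ the numerator is the Hankel determinant with the entries $\Gamma(a+j+k)\Psi_{a+j+k}(\lambda/n)$.

\begin{proof}
Let $\mu$ be the measure with the density $\prod_ju_j^{a-1}\prod_{j<k}|u_j-u_k|^\beta$ on $(0,\infty)^n$. After a change of scale, the distribution of the unordered eigenvalues of $W$ is proportional to $e^{-\sum u_j}d\mu$. The measure $\mu$ is homogeneous of degree $na+\beta n(n-1)/2=\alpha$. Hence (\ref{id1}) and the substitution $u_j=ry_j$ show that the transform (\ref{M}) is
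\[
M(\lambda)=\frac{\int\prod_je^{-\lambda g(nu_j)/n}\,d\mu}{\int\prod_je^{-u_j}\,d\mu}=n^{-\alpha}\,\frac{\int\prod_je^{-\lambda g(u_j)/n}\,d\mu}{\int\prod_je^{-u_j}\,d\mu}.
\]
The identities of Andr\'eief ($\beta=2$) and de Bruijn ($\beta=1$), see de Bruijn (1955), give $\int\prod_j\psi(u_j)\,d\mu=n!\,Z_\beta[\psi]$. As in Theorem 1, $T$ has no atoms, and the assertion follows from Lemma 3.
\end{proof}

\section*{References}
\begin{description}
\item[] Abate, J. and Whitt, W. (1995) Numerical inversion of Laplace transforms of probability distributions, \emph{ORSA Journal on Computing} \textbf{7}, 36--43.
\item[] Boyd, J.P. (2010) A proof, based on the Euler sum acceleration, of the recovery of an exponential (geometric) rate of convergence for the Fourier series of a function with Gibbs phenomenon, arXiv:1003.5263.
\item[] de Bruijn, N.G. (1955) On some multiple integrals involving determinants, \emph{Journal of the Indian Mathematical Society} \textbf{19}, 133--151.
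\item[] Cressie, N. and Read, T.R.C. (1984) Multinomial goodness-of-fit tests, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{46}, 440--464.
\item[] Darling, D.A. (1953) On a class of problems related to the random division of an interval, \emph{Annals of Mathematical Statistics} \textbf{24}, 239--253.
\item[] Dolera, E. and Favaro, S. (2026) On the mean and variance of the Pitman--Yor process: Cifarelli--Regazzini-type identities and inversion formulas, arXiv:2608.10215.
\item[] Erdmann-Pham, D.D., Terhorst, J. and Song, Y.S. (2020) Generalized spacing-statistics and a new family of non-parametric tests, arXiv:2008.06664.
\item[] Forrester, P.J. and Nishigaki, S.M. (2026) Integrability enabled computations relating to the fixed trace Laguerre ensemble, arXiv:2601.01711.
\item[] Gardner, A. (1952) Greenwood's ``Problem of intervals'': an exact solution for $n=3$, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{14}, 135--139.
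\item[] Giraud, O. (2007) Purity distribution for bipartite random pure states, arXiv:0710.2045.
\item[] John, S. (1972) The distribution of a statistic used for testing sphericity of normal distributions, \emph{Biometrika} \textbf{59}, 169--173.
\item[] Moran, P.A.P. (1947) The random division of an interval, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{9}, 92--98.
\item[] Olver, F.W.J. et al.\ (Eds.) (2010) \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, Cambridge.
\item[] Royen, T. (2010) The distribution of the square sum of Dirichlet random variables and a table with quantiles of Greenwood's statistic, arXiv:1008.4059.
\item[] Titchmarsh, E.C. (1948) \emph{Introduction to the Theory of Fourier Integrals}, 2nd ed., Clarendon Press, Oxford.
\item[] Wolpert, D.H. and Wolf, D.R. (1995) Estimating functions of probability distributions from a finite set of samples, \emph{Physical Review E} \textbf{52}, 6841--6854.
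\item[] Zolotarev, V.M. (1986) \emph{One-dimensional Stable Distributions}, American Mathematical Society, Providence.
\end{description}

\end{document}
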